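# Critical exponents and universal transients of nonlinear dynamics on sparse directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear response of a dynamical system on a sparse random directed graph is universal: at the stability threshold its mean square decays as $t^{-1/2}$, whatever the degrees and couplings. We determine what replaces this law when the units saturate. We consider infinitely large networks with equal decay rates, random initial data, and symmetrically distributed couplings whose disorder lies below an explicit bound. At a small distance $\varepsilon\ge0$ above threshold, we prove that the mean squared activity is of order $(\varepsilon+1/t)^\beta$ for all $t\ge1$, with explicit logarithmic corrections in borderline cases. The exponent equals one if the degrees have finite variance and the kurtosis of the couplings is smaller than the mean degree. For larger kurtosis, or power-law degrees of infinite variance, it varies continuously with the network. In the first case, under a slightly stronger moment condition, we obtain the exact asymptotics: the activity is proportional to the linear response divided by its time integral, independently of the size of the initial perturbation.

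## I. Introduction

Ecosystems, neural circuits and other large networked systems are probed by perturbing them and watching them relax. Tarnowski, Neri and Vivo [1] asked how this relaxation depends on the network. For the linearized dynamics on a random directed graph with unit decay rates, they found that the mean squared response to a random perturbation is proportional to
$$S_0(t)=e^{-2t}I_0(2rt).\tag{1}$$
Here $I_0$ is a modified Bessel function, and $r^2$ is the mean degree times the second moment of the couplings. The same formula holds for fully connected systems [2,3]. The linear transient therefore sees the network only through $r$.

At and above the threshold $r=1$, Eq. (1) is not integrable in time, so a weak nonlinearity can have a large cumulative effect. In this paper we find the resulting long-time behavior and determine when it is universal.

We study the rate network
$$\dot y_i=-y_i+\phi(x_i),\qquad x_i=r\sum_{k=1}^N C_{ik}J_{ik}y_k .\tag{2}$$
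As in [1], $C$ is the adjacency matrix of a random directed graph with independent in- and out-degrees of a prescribed distribution, and the $J_{ik}$ are i.i.d. copies of a variable $J$. We write $K$ for the in-degree and set
$$c=\mathbb EK,\qquad m(p)=c\,\mathbb E|J|^p,\qquad \varepsilon=r^2-1 .$$
We normalize $m(2)=1$, so that $r$ has the same meaning as in Eq. (1). Our assumptions are as follows.

* **(A1)** The function $\phi$ is odd, bounded and $C^3$, with $0<\phi'\le1$ and $\phi(x)=x-gx^3+o(x^3)$ at zero, where $g>0$. For $\phi=\tanh$, $g=1/3$.
* **(A2)** The law of $J$ is symmetric, $\mathbb E|J|^5<\infty$, and $m'(2)<0$. The last condition bounds the disorder and implies $c>1$.
* **(A3)** Either $\mathbb EK^2<\infty$, in which case we set $a=\infty$, or $\mathbb P(K\ge k)\asymp k^{-a}$ for some $a\in(1,2]$.
* **(A4)** The $y_i(0)$ are i.i.d., independent of the network, bounded and symmetric, with variance $\alpha^2>0$. They need not be small.

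The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants. These constants may depend on $\phi$ and on the three distributions, but not on $t$ or $\varepsilon$. The observable is that of [1],
$$S(t)=\lim_{N\to\infty}\frac1N\,\mathbb E|\boldsymbol y(t)|^2 .\tag{3}$$
Throughout, $N\to\infty$ is taken at fixed $t$.

If $m(4)\ge1$, let $b$ be the unique solution in $(1,2]$ of $m(2b)=1$. Otherwise let $b=\infty$. Put
$$\nu=\min(a,b,2),$$
and let $j+1$ be the number of entries of $(a,b,2)$ that equal $\nu$.

**Theorem 1.** *Assume (A1)–(A4). There is $\varepsilon_0>0$ such that, for all $0\le\varepsilon\le\varepsilon_0$ and $t\ge1$,*
$$S(t)\asymp\left[\frac{\delta}{\log^j(2+1/\delta)}\right]^{1/(\nu-1)},\qquad \delta=\varepsilon+\frac1t .\tag{4}$$

For $r<1$ the activity decays exponentially, by Eq. (10) below. Theorem 1 thus establishes a continuous transition to sustained activity at $r=1$. It identifies both the relaxation exponent and the order-parameter exponent as $\beta=1/(\nu-1)$.

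**Theorem 2.** *Assume (A1)–(A4), $m(4)<1$, and $\mathbb EK^{2+\eta}<\infty$ for some $\eta>0$. As $t\to\infty$ and $\varepsilon\to0$ with $\varepsilon\ge0$, at arbitrary relative speed,*
$$S(t)\sim\frac{S_0(t)}{\Gamma\int_0^tS_0(s)\,ds},\qquad \Gamma=\frac{6g\,\mathbb E[K(K-1)]}{c^2\,[1-m(4)]}.\tag{5}$$
*In particular, $S(t)\sim1/(2\Gamma t)$ at $r=1$. Above threshold, the upper and lower limits of $S(t)$ as $t\to\infty$ are both $(1+o(1))\,\varepsilon/\Gamma$.*

For example, take $\phi=\tanh$, Poisson degrees and Gaussian couplings. Then $m(4)=3/c$, and (A2) reads $c>c_0=e^{2-\gamma_E}/2\approx2.07$, where $\gamma_E$ is Euler's constant. At $r=1$ we obtain:

| mean degree | $S(t)$ |
|---|---|
| $c>3$ | $\sim(1-3/c)/(4t)$ |
| $c=3$ | $\asymp1/(t\log t)$ |
| $c_0<c<3$ | $\asymp t^{-1/(b-1)}$ |

In the last row the exponent takes every value in $(1,\infty)$, and it equals $2$ at $c=8/\pi$. The linear theory gives $t^{-1/2}$ in all three rows. For degree distributions $k^{-\gamma}$ with couplings of constant modulus, Theorem 1 gives $t^{-1/(\gamma-2)}$ when $2<\gamma<3$. For the ensemble with $\gamma=3$ simulated in [1], it gives $1/(t\log t)$.

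The fields $x_i$ in Eq. (2) obey the neural network equations of Sompolinsky, Crisanti and Sommers [4]. Their mean-field amplitude $S\simeq r-1$ agrees with the large-$c$ value of Eq. (5) in the example above. For sparse directed graphs, Metz [5] derived the limiting equation for the law of a trajectory and solved it numerically; see also [6]. He listed the effect of network heterogeneity on critical exponents as a problem for future work. We are not aware of earlier rigorous long-time asymptotics for this equation at or above threshold.

Some features of our results have counterparts elsewhere. A decay inversely proportional to depth is known for wide feedforward networks [7], where the variance obeys a closed recursion. Degree-dependent exponents are familiar from percolation and spin models [8], and varying exponents appear in a mean-field study of Cauchy couplings [9]. Finally, $m(4)=1$ is the localization threshold found by Metz and Neri [10] for eigenvectors at the boundary of the spectrum. Theorem 1 shows that this threshold also separates dynamical universality classes.

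On a sparse graph the fields are not Gaussian and no moment equation closes. Our proof compares the dissipation with a functional of a multiplicative cascade, and controls dephasing in time through a Harnack inequality.

The paper is organized as follows. In Sec. II we map the problem onto a two-time equation on a tree. In Sec. III we estimate the dissipation. Sections IV and V prove Theorems 1 and 2, and Sec. VI discusses open problems. Three appendices contain auxiliary estimates. The letters $A$ and $\kappa$ denote positive constants that may change from line to line, and $\varepsilon_0$ is decreased finitely many times.

## II. Mapping onto a two-time problem

In this section we derive an energy identity and a lower bound on the evolution of $S$.

### A. The limit of large networks

The in-neighborhood of a uniformly chosen node converges locally to a Galton–Watson tree with offspring law $K$. The children of a vertex are the nodes that feed into it. Let $|v|$ be the generation of $v$, and let $\pi_v$ be the product of the couplings between $v$ and the root.

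If $B$ bounds $|\phi|$ and the initial data, then $|y_v(t)|\le B$. Two solutions that share the first $n$ generations differ at the root by at most
$$2B\,\frac{(rt)^n}{n!}\sum_{|v|=n}|\pi_v| .$$
The mean of this bound tends to zero as $n\to\infty$. Hence Eq. (2) has a unique bounded solution on the tree, and the limit (3) exists and equals $\mathbb Ey(t)^2$. Variables without a subscript refer to the root. The same bound shows that $S$ is continuous in $r$, uniformly on bounded time intervals.

At the root,
$$y(t)=e^{-t}y(0)+\int_0^te^{-(t-s)}\phi(x(s))\,ds,\qquad x=r\sum_{k=1}^KJ_ky_k,\tag{6}$$
where the $y_k$ are independent copies of the symmetric process $y$.

### B. Correlations and their positivity

Let $\psi(x)=x-\phi(x)$, and define
$$Q(t,s)=\mathbb E\,y(t)y(s),\qquad \Phi(t,s)=\mathbb E\,\phi(x(t))\phi(x(s)),\qquad L=r^2Q-\Phi .$$
Equation (6) gives $\mathbb E\,x(t)x(s)=r^2Q(t,s)$ and
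$$Q(t,s)=\alpha^2e^{-t-s}+\int_0^t\!\!\int_0^se^{-(t-t')-(s-s')}\Phi(t',s')\,ds'dt'.\tag{7}$$
Therefore
$$(\partial_t+\partial_s+\partial_t\partial_s)Q=\varepsilon Q-L,\qquad L=\mathbb E\big[x(t)\psi(x(s))+\psi(x(t))\phi(x(s))\big].\tag{8}$$

Condition on the weighted tree and multiply each $y_v$ by the sign of $\pi_v$, discarding edges of weight zero. This makes the couplings nonnegative and preserves the law of the initial data. Each $x(t)$ is then an odd nondecreasing function of those data. Harris's inequality [11] states that nondecreasing functions of independent variables are nonnegatively correlated. Since $\phi$ and $\psi$ are odd and nondecreasing, we obtain
$$\Phi\ge0,\qquad L\ge0,\qquad Q\ge0 .\tag{9}$$

Activity is lost through saturation and through variation in time. We measure these losses by
$$\mathcal N(t)=\mathbb E[x^2-\phi(x)^2],\qquad \mathcal F(t)=\mathbb E\dot y^2,\qquad \mathcal D=\mathcal N+\mathcal F .$$
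Squaring $y+\dot y=\phi(x)$ gives the energy identity
$$\dot S=\varepsilon S-\mathcal D .\tag{10}$$
In particular, $e^{-\varepsilon t}S(t)$ is nonincreasing. Equation (6) also gives $S(t)\ge\alpha^2e^{-2t}$.

By monotonicity, $|x\psi(x')|\le x\psi(x)+x'\psi(x')$. Since $x\psi(x)\le x^2-\phi(x)^2$, it follows that
$$L(t,s)\le2\mathcal N(t)+2\mathcal N(s).\tag{11}$$

### C. A Harnack inequality

We have no direct upper bound on $\mathcal F$. The next result replaces one. It is an analogue of the Li–Yau inequality for positive solutions of the heat equation [12].

**Proposition 3.** *There is $u_0$ such that, for $1\le r\le2$, $T\ge0$ and $T+u_0\le t_1\le t_2$,*
$$S(t_2)\ge e^{\varepsilon(t_2-t_1)/2}\Big(\frac{t_1-T}{t_2-T}\Big)^{2/3}S(t_1)-4\int_T^{t_2}e^{\varepsilon(t_2-s)}\mathcal N(s)\,ds .\tag{12}$$

*Proof.* For $t,s\ge0$ let $E(t,s)=e^{-t-s}$ and
$$G(t,s)=\sum_{n\ge0}r^{2n}E^{*(n+1)}(t,s)=e^{-t-s}I_0(2r\sqrt{ts}),$$
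where $*$ is convolution in the plane. Both kernels are zero elsewhere.

Consider the positive measure
$$\alpha^2\delta_{(0,0)}+\Phi(t',s')\mathbf 1\{\min(t',s')<T\}\,dt'ds'.$$
Weight it by $e^{-(T-t')_+-(T-s')_+}$ and push it forward by $(t',s')\mapsto(t'\vee T,s'\vee T)$. The result is a positive measure $\rho_T$ on the boundary of the quadrant $\Omega=[T,\infty)^2$. On $\Omega$, Eq. (7) reads
$$Q=E*\rho_T+E*[(r^2Q-L)\mathbf 1_\Omega].$$
Iterating gives $Q=G*\rho_T-G*(L\mathbf 1_\Omega)$.

Put $S^T(t)=(G*\rho_T)(t,t)$. Since $\int_0^\infty G(t,s)\,ds=e^{\varepsilon t}$, Eqs. (9) and (11) yield
$$0\le S^T(t)-S(t)\le4\int_T^te^{\varepsilon(t-s)}\mathcal N(s)\,ds .\tag{13}$$

As a function of $u=t-T$, the quantity $S^T$ is a positive mixture of the functions $G(u,u-d)$ with $d\ge0$. For $u>d$, write $w=\sqrt{u(u-d)}$, $\bar u=u-d/2$ and $\varrho=I_1/I_0$. Then
$$\frac{d}{du}\log G(u,u-d)=-2+2r\,\frac{\bar u}{w}\,\varrho(2rw).$$
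Recall that $\varrho(z)/z$ is decreasing and that $\varrho(z)=1-1/(2z)+O(z^{-2})$ at infinity.

If $d\le u/4$, then $\bar u\ge w\ge\sqrt3\,u/2$. For large $u$ the derivative is thus at least $2(r-1)-2/(3u)$.

If $d>u/4$, then $w\le\vartheta\bar u$ with $\vartheta=\sqrt{48/49}$. For large $u$,
$$\frac{\bar u}{w}\,\varrho(2rw)\ge\vartheta^{-1}\varrho(2r\vartheta\bar u)\ge1,$$
so the same bound holds.

Now integrate in $u$ and use $2(r-1)\ge\varepsilon/2$. Terms with $d>t_1-T$ vanish at $t_1$ and are nonnegative at $t_2$. Together with Eq. (13), this proves Eq. (12). ∎

## III. Dissipation on tree graphs

In this section we bound $\mathcal D$ from below and $\mathcal N$ from above in terms of one function of $S$.

### A. The cascade and the loss function

Fix $p\in(2,2\nu)$. Then $m(p)<1$ and $\mathbb EK^{p/2}<\infty$. Choose $\varepsilon_0$ so that $r^pm(p)$ stays bounded away from one.

The sums $W_n=\sum_{|v|=n}\pi_v^2$ form the martingale of a multiplicative cascade [13]. For independent centered variables and $1\le q\le2$, the von Bahr–Esseen inequality [14] reads $\mathbb E|\sum Y_k|^q\le2\sum\mathbb E|Y_k|^q$. It gives $\mathbb E|W_{n+1}-W_n|^{p/2}\lesssim m(p)^n$. Hence $W_n$ converges exponentially fast in $L^{p/2}$ to a limit $W$ of mean one.

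Define
$$h(x)=\frac{x^4}{1+x^2},\qquad \ell(q)=\frac{\mathbb Eh(\sqrt{qW})}{q}=\mathbb E\frac{qW^2}{1+qW},\qquad \chi(q)=\mathbb Eh(\sqrt{qK}).$$
We use the following elementary facts.

* The function $h$ is convex, and $z\mapsto h(\sqrt z)$ is convex and 1-Lipschitz.
* We have $h(x)\le|x|^q$ for $2\le q\le4$, and $h(\lambda x)\le\lambda^4h(x)$ for $\lambda\ge1$.
* By (A1), $\mathcal N\asymp\mathbb Eh(x)$.
* The function $\ell$ is concave and increases from $0$ to $1$.
* For small $q$, $\chi(q)$ is of order $q^2$, $q^2\log(1/q)$ or $q^a$, according as $a=\infty$, $a=2$ or $a<2$.

**Lemma 4.** *For $0<q\le B^2$, we have $\ell(q)\asymp q^{\nu-1}\log^j(2+1/q)$.*

This reflects the known power tails of $W$ [15,16]. A proof is given in Appendix A.

We also need an inequality of Rosenthal type [17]. For independent symmetric $Y_k$ with $\sigma^2=\sum\mathbb EY_k^2$,
$$h(\sigma)\le\mathbb Eh\Big(\sum Y_k\Big)\lesssim h(\sigma)+\sum\mathbb Eh(Y_k).\tag{14}$$
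The lower bound is Jensen's inequality. For the upper bound, note that $H(x)=\cos x-1+x^2/2$ is comparable to $h$. With $u_k=1-\mathbb E\cos Y_k\in[0,2]$,
$$\mathbb EH\Big(\sum Y_k\Big)-\sum\mathbb EH(Y_k)=\prod(1-u_k)-1+\sum u_k\le\min\Big\{\sum u_k,\Big(\sum u_k\Big)^2\Big\}.$$
It remains to use $\sum u_k\le\sigma^2/2$.

### B. Lower bound on the total dissipation

If little activity is dissipated, the signals at a given time nearly solve the linear recursion. They then inherit the large values of $W$, which saturate the nonlinearity.

**Proposition 5.** *For $0\le\varepsilon\le\varepsilon_0$ and all $t$, we have $\mathcal D\gtrsim S\,\ell(S)$.*

*Proof.* Since $\ell\le1$, we may assume $\mathcal D\le S$. Let $e=x-y=\psi(x)+\dot y$. From $\psi(x)^2\le x^2-\phi(x)^2$ we get $\mathbb Ee^2\le2\mathcal D$. As $y$ is bounded,
$$\mathbb Ey^4\lesssim\mathbb Eh(y)\lesssim\mathbb Eh(x)+\mathbb Ee^2\lesssim\mathcal D .$$

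Apply Eq. (14) conditionally on $K$. The lower bound gives $\chi(S)\lesssim\mathcal D$. For $|\lambda|\le1$, the upper bound then gives
$$\mathbb Eh(\lambda x)\lesssim\chi(\lambda^2S)+\lambda^4\,\mathbb Ey^4\lesssim|\lambda|^p\mathcal D,$$
because $p/2<\min(a,2)$. Use $h(\lambda e)\lesssim h(\lambda x)+\lambda^4y^4$ for $|\lambda|\le1$, and $h(\lambda e)\le\lambda^2e^2$ otherwise. This yields
$$\mathbb Eh(\lambda e)\lesssim|\lambda|^p\mathcal D\qquad\text{for all real }\lambda.\tag{15}$$

Next, telescope over the generations:
$$U_n:=r^n\sum_{|v|=n}\pi_vy_v=y+\sum_{i=0}^{n-1}Z_i,\qquad Z_i=r^i\sum_{|v|=i}\pi_ve_v .$$
Given the first $i$ generations, the $e_v$ in $Z_i$ are independent copies of the symmetric variable $e$. By Eqs. (14) and (15),
$$\mathbb Eh(Z_i)\lesssim r^{pi}\mathcal D^{p/2}+[r^pm(p)]^i\,\mathcal D .$$
Set $Z_{-1}=y$ and $\theta_i=1/[(i+2)(i+3)]$. These weights sum to at most one, so convexity gives $h(\sum Z_i)\le\sum\theta_i^{-3}h(Z_i)$. Hence
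$$\mathbb Eh(U_n)\lesssim\mathcal D\,\big(1+n^7r^{pn}S^{p/2-1}\big).\tag{16}$$

On the other hand, Eq. (14) gives
$$\mathbb Eh(U_n)\ge\mathbb Eh(\sqrt{SW_n})\ge S\ell(S)-S\,\mathbb E|W-W_n| .$$
Take $n=\lceil A\log(2+1/S)\rceil$, with $A$ large enough that $\mathbb E|W-W_n|\le\ell(S)/2$. If $\varepsilon_0$ is small, the bracket in Eq. (16) is bounded. ∎

### C. Upper bound on the loss through saturation

**Proposition 6.** *For $0\le\varepsilon\le\varepsilon_0$, $0\le u\le t$ and $\varepsilon u\le1$,*
$$\mathcal N(t)\lesssim S(t-u)\,\big[\ell(S(t-u))+e^{-\kappa u}\big].\tag{17}$$

*Proof.* We compare $x(t)$ with a branching sum of the kind used for Kac-type kinetic equations [18]. Give each vertex other than the root an independent unit exponential lifetime. The children of the root are born at time zero, and every other vertex is born when its parent dies. The set $\mathcal V$ of vertices alive at time $u$ is finite, since $c<\infty$. We claim that
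$$\mathbb Eh(x(t))\le\mathbb Eh\Big(\sum_{v\in\mathcal V}r^{|v|}\pi_v\,y_v(t-u)\Big).\tag{18}$$

Start from $x(t)=r\sum J_ky_k(t)$ and process one generation at a time. A vertex $v$ born at time $s\le u$ enters through $y_v(t-s)$. By Eq. (6), this is the average over its lifetime $\xi$ of
$$y_v(t-u)\,\mathbf 1\{s+\xi>u\}+\phi(x_v(t-s-\xi))\,\mathbf 1\{s+\xi\le u\}.$$
Substituting this variable can only increase $\mathbb Eh$, by Jensen's inequality.

Replacing $\phi(x_v)$ by $x_v$ can only increase it again. Indeed, condition on the lifetimes, degrees and couplings revealed so far. The sum $Z$ of the other terms is symmetric and independent of the subtree of $v$. Thus $z\mapsto\mathbb Eh(z+Z)$ is even and convex, hence nondecreasing in $|z|$.

The unprocessed terms in generation $n$ have second moment at most $B^2r^{2n}\,\mathbb P(P\ge n-1)$, where $P$ is Poisson with mean $u$. This tends to zero, which proves Eq. (18).

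Write $q=S(t-u)$ and apply Eq. (14) conditionally on $\mathcal V$ and its weights. Since $\mathbb E|y(t-u)|^p\lesssim q$,
$$\mathcal N(t)\lesssim\mathbb Eh\Big(\sqrt{q\textstyle\sum_{\mathcal V}r^{2|v|}\pi_v^2}\Big)+q\,\mathbb E\sum_{\mathcal V}r^{p|v|}|\pi_v|^p .$$
The last expectation equals $\mathbb E[r^pm(p)]^{1+P}\le e^{-\kappa u}$.

In the first sum, the vertices with $|v|>3u+1$ contribute a mean of $\mathbb E[r^{2+2P};P>3u]\lesssim e^{-\kappa u}$. For the other vertices, $r^{2|v|}\lesssim1$. Finally, $\sum_{\mathcal V}\pi_v^2$ is a conditional expectation of $W$. Convexity and the Lipschitz property of $h(\sqrt z)$ therefore bound the first term by a constant times $q\ell(q)+qe^{-\kappa u}$. ∎

## IV. Critical exponents

In this section we prove
$$\ell(S(t))\asymp\varepsilon+1/t,\qquad t\ge1 .\tag{19}$$
By Lemma 4, this is Theorem 1.

### A. Upper bound

Equation (10) and Proposition 5 give $\dot S\le S[\varepsilon-\kappa\ell(S)]$. Suppose that $\ell(S(t))>2\varepsilon/\kappa$. Then the same inequality held at all earlier times, and $\dot S\le-\kappa S\ell(S)/2$ there. By Lemma 4,
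$$t\le\frac2\kappa\int_{S(t)}^{B^2}\frac{dq}{q\,\ell(q)}\lesssim\frac1{\ell(S(t))}.$$
This proves the upper bound in Eq. (19).

### B. Slow variation of the activity

Proposition 6 involves the activity at an earlier time, so we must exclude sudden drops of $S$. We start from a qualitative fact, proved in Appendix B.

**Lemma 7.** *If $r=1$, then $\limsup_{t\to\infty}t^{-1}\log S(t)=0$.*

Fix a small $\theta\in(0,1/8)$ and then a large $t_0$. At $r=1$ the function $S$ is nonincreasing, and Lemma 7 provides $t_*$ with $S(t_*+t_0)\ge0.9\,S(t_*)$. By continuity, we may choose $\varepsilon_0\le1/t_0$ so that $S$ varies by a factor smaller than two on $[t_*,t_*+t_0]$, for all $\varepsilon\le\varepsilon_0$.

Put $\tau(t)=\min(t-t_*,1/\varepsilon)$. The upper bound gives $\ell(S(t))\lesssim1/\tau(t)$, with a constant independent of $t_*$. We claim that
$$S(t)>\tfrac12\,S(t-\theta\tau(t))\qquad\text{for all }t\ge t_* .\tag{20}$$

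Suppose not. Let $t>t_*+t_0$ be the first time at which Eq. (20) fails, and put $u=\theta\tau(t)\ge\theta t_0$. Then $S(t-u)=2S(t)$.

On $[t-4u,t]$ we have $\tau\ge\tau(t)/2$. A bounded number of applications of Eq. (20), together with the monotonicity of $e^{-\varepsilon s}S(s)$, shows that $S\lesssim S(t)$ on this interval. Proposition 6 then gives
$$\mathcal N(s)\lesssim S(t)\,[1/\tau(t)+e^{-\kappa u}],\qquad t-3u\le s\le t .$$
Apply Proposition 3 with $T=t-3u$, $t_1=t-u$ and $t_2=t$, and divide by $S(t)$:
$$1\ge2\,(2/3)^{2/3}-A(\theta+ue^{-\kappa u}).$$
The constant $A$ does not depend on $\theta$, $t_0$ or $t_*$. Since $2(2/3)^{2/3}>3/2$, this is impossible when $\theta$ is small and $t_0$ is large. Equation (20) follows.

Iterating Eq. (20) and using monotonicity again, we find that for each fixed $M$,
$$S(s)\asymp S(t)\qquad\text{for }t-\tfrac34\tau(t)\le s\le t+M\tau(t),\tag{21}$$
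with constants depending on $M$.

### C. Lower bound

Write $\tau=\tau(t)$ and $t'=t+M\tau$. Use Proposition 3 with $T=t-\tau/2$, Proposition 6 with $u=\tau/4$, and Eq. (21). They give
$$\frac{S(t')}{S(t)}\ge\frac{e^{\varepsilon M\tau/2}}{(2M+1)^{2/3}}-A_M\big[\tau\,\ell(S(t))+\tau e^{-\kappa\tau/4}\big].$$
There are $\eta\in(0,1)$ and $\tau_0\ge1$, depending on $M$, such that the second term is at most half the first whenever $\tau\ell(S(t))\le\eta$ and $\tau\ge\tau_0$.

Moreover,
$$\frac{\tau(t')}{\tau}\,e^{\varepsilon M\tau/2}=\min\Big(M+1,\frac1{\varepsilon\tau}\Big)e^{\varepsilon M\tau/2}\ge\frac M2 .$$
Choose $M$ with $M(2M+1)^{-2/3}\ge8$, and take $\varepsilon_0\le1/\tau_0$. For $t\ge t_*+\tau_0$ we have shown that
$$\tau(t)\,\ell(S(t))\le\eta\quad\Longrightarrow\quad\tau(t')S(t')\ge2\,\tau(t)S(t).\tag{22}$$

Define $q(t)$ by $\tau(t)\ell(q(t))=\eta$, and put $Z=S/q$. By concavity of $\ell$, both $q$ and $\tau q$ are nonincreasing. Equation (22) therefore shows that $Z(t)\le1$ implies $Z(t')\ge2Z(t)$. Equation (21) shows that, in every case, $Z\gtrsim Z(t)$ on $[t,t']$.

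At $t=t_*+\tau_0$ we have $Z\gtrsim1$, because $S(t)\ge\alpha^2e^{-2t}$. Iterating $t\mapsto t'$ gives $Z\gtrsim1$ at all later times. Hence
$$\ell(S(t))\gtrsim1/\tau(t)\gtrsim\varepsilon+1/t .$$
On the bounded interval $[1,t_*+\tau_0]$ the lower bound is immediate. This proves Theorem 1. ∎

The activity that survives above threshold does not settle at a fixed point. To see this, fix $s$ and approximate $y(s)$ in $L^2$ by a function of the tree and of the initial data in finitely many generations. Setting those data to zero changes $y(t)$ by $o(1)$ as $t\to\infty$, and the modified $y(t)$ has conditional mean zero. Thus $Q(t,s)\to0$. Since $S$ stays bounded below for $0<\varepsilon\le\varepsilon_0$, the process $y(t)$ does not converge in $L^2$.

## V. The universal nonlinear transient

In this section we prove Theorem 2. Under its assumptions, Theorem 1 reads $S\asymp\varepsilon+1/t$. We need two further estimates, proved in Appendix C.

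**Lemma 8.** *Under the assumptions of Theorem 2, and for $0\le\varepsilon\le\varepsilon_0$:*

*(i) there is $p'\in(4,5)$ such that $\mathbb E|x(t)|^{p'}+\mathbb E|y(t)|^{p'}\lesssim S(t)^{p'/2}$;*

*(ii) for each $\Lambda$, we have $Q(t,s)\le A_\Lambda(t-s)^{-2}$ whenever $\varepsilon\max(t,s)\le\Lambda$.*

### A. Rescaling

Take $t_n\to\infty$ and $\varepsilon_n\to0$. It suffices to prove Eq. (5) along a subsequence, so we may assume that one of two cases holds.

* **Critical window:** $\varepsilon_nt_n\to\lambda<\infty$. Set $\tau_n=t_n$, $o_n=0$ and $I=(0,\infty)$.
* **Late times:** $\varepsilon_nt_n\to\infty$. Set $\tau_n=1/\varepsilon_n$, $o_n=t_n$, $I=\mathbb R$ and $\lambda=1$.

For $T\in I$ and $z\in\mathbb R$, put
$$t=o_n+\tau_nT+\tfrac12\sqrt{\tau_n}\,z,\qquad s=o_n+\tau_nT-\tfrac12\sqrt{\tau_n}\,z,$$
and define $q_n(T,z)=\tau_nQ(t,s)$ and $\sigma_n(T)=q_n(T,0)$. Equation (8) becomes
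$$\Big(\partial_T-\partial_z^2+\frac1{4\tau_n}\partial_T^2\Big)q_n=\varepsilon_n\tau_nq_n-\tau_n^2L .\tag{23}$$

The functions $e^{-\varepsilon_n\tau_nT}\sigma_n(T)$ are nonincreasing and locally bounded. Along a subsequence, $\sigma_n$ therefore converges to a function $\sigma$ at every continuity point of $\sigma$. At such points $\tau_nS(t)$ and $\tau_nS(s)$ also tend to $\sigma(T)$. By Theorem 1, $\sigma\asymp\lambda+1/T$ in the first case and $\sigma\asymp1$ in the second.

Since $0\le Q(t,s)\le\sqrt{S(t)S(s)}$, we may also assume that $q_n\to q$ locally in the weak-* sense, with $0\le q\le\sigma$. Finally, over any compact range of $T$, Eq. (10) gives
$$\int\mathcal D(t)\,dt\lesssim1/\tau_n .\tag{24}$$

### B. Closing the equation

Expanding the sum that defines $x$ gives the exact identity
$$\mathbb E\,x(t)x(s)^3=r^4m(4)\,\mathbb E\,y(t)y(s)^3+3r^4\,\frac{\mathbb E[K(K-1)]}{c^2}\,Q(t,s)S(s).\tag{25}$$

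We have $\mathbb E(x-y)^2\le2\mathcal D$, so Eq. (24) implies $\sqrt{\tau_n}\,\|x-y\|_2\to0$ locally in measure in the rescaled time. Interpolating with Lemma 8(i), we get the same statement for $\sqrt{\tau_n}\,\|x-y\|_4$. The two fourth moments in Eq. (25), multiplied by $\tau_n^2$, thus differ by $o(1)$ in $L^1_{\rm loc}(dT\,dz)$. Solving Eq. (25) for their common value gives
$$\tau_n^2\,\mathbb E\,x(t)x(s)^3-\frac{\Gamma}{2g}\,\sigma q_n\to0\qquad\text{in }L^1_{\rm loc}.$$
The same holds with $t$ and $s$ exchanged.

Now write
$$L=\mathbb E\big[x(t)\psi(x(s))+\psi(x(t))x(s)-\psi(x(t))\psi(x(s))\big].$$
For every $\eta>0$ we have $|\psi(x)-gx^3|\le\eta|x|^3+A_\eta|x|^{p'-1}$. We also have $|\psi(x)|\lesssim|x|^{p'/2}$. Lemma 8(i) therefore yields $\tau_n^2L-\Gamma\sigma q_n\to0$ in $L^1_{\rm loc}$. Passing to the limit in Eq. (23), we obtain
$$\partial_Tq=\partial_z^2q+(\lambda-\Gamma\sigma)\,q\tag{26}$$
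in the sense of distributions.

Put
$$V(T)=\exp\Big(\Gamma\int_1^T\sigma\Big),\qquad w=e^{-\lambda T}Vq .$$
Then $w$ is a nonnegative solution of the heat equation. Hence $w$ is smooth and $q$ is continuous.

It remains to identify $\sigma$ with $q(\cdot,0)$. For $t\ge s$,
$$0\le S(t)+S(s)-2Q(t,s)=\mathbb E[y(t)-y(s)]^2\le(t-s)\int_s^t\mathcal F .$$
Multiply by $\tau_n$, integrate over a compact range of $T$, and use Eq. (24). In the limit,
$$\int[\sigma(T)-q(T,z)]\,dT\lesssim z^2 .$$
Thus $\sigma=q(\cdot,0)$ almost everywhere. As $e^{-\lambda T}\sigma$ is monotone, $\sigma$ is continuous and $\sigma_n\to\sigma$ everywhere.

### C. The critical window

Let $P_T(z)=(4\pi T)^{-1/2}e^{-z^2/4T}$. Widder's theorem [19] states that a nonnegative solution of the heat equation on $(0,\infty)\times\mathbb R$ has the form $P_T*\rho$. The positive measure $\rho$ is the vague limit of the solution as $T\to0$.

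Since $\sigma\gtrsim1/T$, we have $V(0+)=0$. Lemma 8(ii) gives $q\lesssim z^{-2}$ for $T\le1$. Hence $w(T,z)\to0$ as $T\to0$, uniformly away from $z=0$, and $\rho$ is a point mass at the origin.

It follows that $V'=\Gamma e^{\lambda T}w(T,0)$ is proportional to $e^{\lambda T}T^{-1/2}$. Therefore
$$\lim_n\Gamma t_nS(t_n)=\frac{V'(1)}{V(1)}=\frac{e^\lambda}{\int_0^1e^{\lambda T}T^{-1/2}\,dT}.$$
Since $S_0(t)\sim e^{2(r-1)t}/\sqrt{4\pi rt}$, this is also the limit of $t_nS_0(t_n)/\int_0^{t_n}S_0$.

### D. Late times

Here $w$ is defined for all real $T$ and is bounded on each strip of finite duration. Thus $w(T)=P_{T-T_0}*w(T_0)$ for all $T_0<T$. From $P_T''\ge-P_T/(2T)$ we get
$$\partial_z^2w\ge-\frac{w}{2(T-T_0)}.$$
Letting $T_0\to-\infty$ shows that $w$ is convex in $z$. Being bounded, it is constant in $z$.

Equation (26) now reduces to $\sigma'=(1-\Gamma\sigma)\sigma$. The only solution that stays between two positive constants on all of $\mathbb R$ is $\sigma=1/\Gamma$. Hence $S(t_n)\sim\varepsilon_n/\Gamma$. In this regime $S_0(t_n)/\int_0^{t_n}S_0\sim\varepsilon_n$, which completes the proof of Theorem 2. ∎

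## VI. Conclusions and outlook

Under (A1)–(A4), we have determined the order of the activity at and just above threshold, uniformly in time. The outcome is governed by the cascade variable $W$. The linear response depends only on its mean, which equals one for all these networks. Saturation probes its tail.

Under the moment conditions of Theorem 2, the universal function of [1] still determines the nonlinear transient through Eq. (5). The network then enters through one additional number, $\mathbb EW^2=\Gamma/(6g)$. When this moment diverges, the decay law itself depends on the network. Relaxation measurements can then distinguish networks that have identical linear responses.

Several questions remain open. For $\nu<2$, and in the logarithmic cases, we obtained two-sided bounds but no amplitudes. We have not treated strong disorder $m'(2)\ge0$, couplings of nonzero mean, unequal decay rates, or times that grow with $N$. Finally, we showed that the sustained activity does not converge, but not that it has a positive Lyapunov exponent.

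## Appendix A: Asymptotics of the loss function

We prove Lemma 4 by the renewal method for smoothing transforms [15,16,20]. Let
$$R(z)=\mathbb E[e^{-zW}-1+zW]\asymp z\,\ell(z),\qquad u(z)=1-\mathbb Ee^{-zJ^2W}\asymp z\wedge1,$$
with $J$ and $W$ independent. The variable $W$ has the law of $\sum_{k\le K}J_k^2W^{(k)}$, where the $W^{(k)}$ are independent copies of $W$. Hence
$$R(z)=c\,\mathbb ER(zJ^2)+\Theta(z),\qquad \Theta(z)=\mathbb E[(1-u)^K-1+Ku]\asymp\chi(z\wedge1).$$
The last comparison uses $\mathbb P(K\ge2)>0$. Since $R(z)\lesssim z^{p/2}$ and $m(p)<1$, iteration gives
$$R(q)=\sum_{n\ge0}\mathbb E\sum_{|v|=n}\Theta(q\pi_v^2).\tag{27}$$

Suppose first that $b>\nu$, so that $m(2\nu)<1$. We have $\Theta(qz)\lesssim\chi(q)(z^\nu+z^{p/2})$. The series (27) is therefore comparable to its first term, which is of order $\chi(q)$. This is the claim.

Suppose next that $b=\nu$. Consider the random walk with step law $\mathbb E\sum_k|J_k|^{2b}\delta_{\log J_k^2}$. Its mean is finite and positive. If $U$ is its Green measure, Eq. (27) reads
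$$R(q)=q^b\int F(s+\log q)\,U(ds),\qquad F(s)=e^{-bs}\Theta(e^s).$$

By renewal theory [21], there is $s_0$ such that $U([s,s+s_0])\asymp1$ for $s\ge0$. Since $m(p)<1$, the mass $U((-\infty,-s])$ decays exponentially in $s$.

For $s>0$, we have $F(s)\asymp e^{-bs}$. For $s<0$, the function $F$ decays exponentially if $j=0$, and $F(s)\asymp(1+|s|)^{j-1}$ if $j\ge1$. The integral is thus of order $\log^j(2+1/q)$. ∎

## Appendix B: The decay at threshold is subexponential

We prove Lemma 7. Make the couplings nonnegative as in Sec. II B. Call a path of length $l$ *good* if the product of its couplings is at most $1/2$ and each of its vertices, except the last, has degree and incoming couplings at most $M$. We have
$$\mathbb E\sum_{|v|=l}\pi_v^2\,\mathbf 1\{\pi_v>1/2\}\le2^{p-2}m(p)^l .$$
For every large $l$ we can therefore choose $M$ so that the good paths from the root have expected total squared weight at least $1/2$.

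Let $t=n$ be a multiple of $l$. Call a vertex $v$ of generation $n$ good if its ancestral path $v_0,\dots,v_n=v$ is a concatenation of good paths. Then $\mathbb E\sum_{v\text{ good}}\pi_v^2\ge2^{-n/l}$.

Let $\mathbb E_v$ denote expectation given the degrees and incoming couplings of $v_0,\dots,v_{n-1}$. Bessel's inequality given the tree, followed by Jensen's inequality, yields
$$S(t)\ge\alpha^{-2}\,\mathbb E\sum_{v\text{ good}}\big(\mathbb E_v[y(t)y_v(0)]\big)^2 .\tag{28}$$

Let the superscripts $\pm$ denote the solutions with $y_v(0)$ replaced by $\pm|y_v(0)|$. Propagating their difference along the path gives
$$\mathbb E_v[y(t)y_v(0)]=\pi_ve^{-t}\,\mathbb E_v\Big[y_v(0)^2\int_{t>s_0>\dots>s_{n-1}>0}\prod_{i<n}\phi'(\zeta_i(s_i))\,d\boldsymbol s\Big],$$
where $\zeta_i(s)$ lies between $x^-_{v_i}(s)$ and $x^+_{v_i}(s)$. Since $|\zeta_i|\le M^2B$, we have $\phi'(\zeta_i)\ge e^{-A|\zeta_i|}$.

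Each subtree hanging off the path is an independent copy of the whole tree, so its output has mean modulus at most $\sqrt{S(s)}$. Any $k$ consecutive couplings on the path have product at most $A2^{-k/l}$. Iterate Eq. (6) along the path with $|\phi(x)|\le|x|$. Conditionally also on $|y_v(0)|$, this gives
$$\mathbb E_v|\zeta_i(s)|\le\omega(s):=A\sum_{k\ge0}2^{-k/l}\,\big[f^{*k}*(f+\sqrt S)\big](s),$$
where $f(s)=e^{-s}\mathbf 1\{s\ge0\}$. The function $\omega$ is bounded and does not depend on $i$ or $n$. It tends to zero because $S$ does, by Sec. IV A.

By Jensen's inequality on the simplex, the expected integral is at least
$$\frac{t^n}{n!}\exp\Big(-A\,\frac nt\int_0^t\omega\Big)=\frac{t^n}{n!}\,e^{-o(n)}.$$
Equation (28) and Stirling's formula give $S(n)\ge2^{-n/l}e^{-o(n)}$. Since $l$ is arbitrarily large, the lemma follows. ∎

## Appendix C: Moments and distant times

*Proof of Lemma 8(i).* Choose $p'\in(4,5)$ with $m(p')<1$ and $\mathbb EK^{p'/2}<\infty$. Let $X=\sum Y_k$ be a sum of independent symmetric variables, with variance $\sigma^2$. Put $F(x)=x|x|^{p'-2}$. For every $\eta>0$,
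$$|F(X)-F(X-Y_k)|\le(1+\eta)|Y_k|^{p'-1}+A_\eta|Y_k|\,|X-Y_k|^{p'-2}.$$
Insert this into the identity $\mathbb E|X|^{p'}=\sum_k\mathbb E\,Y_k[F(X)-F(X-Y_k)]$. Since $\|X-Y_k\|_{p'}\le\|X\|_{p'}$,
$$\mathbb E|X|^{p'}\le(1+\eta)\sum\mathbb E|Y_k|^{p'}+A_\eta\sigma^2\big(\mathbb E|X|^{p'}\big)^{1-2/p'}.$$

Apply this to $x$ given $K$, use Young's inequality, and average over $K$. For small $\eta$ and $\varepsilon_0$,
$$\mathbb E|x|^{p'}\le(1-\kappa)\,\mathbb E|y|^{p'}+AS^{p'/2}.$$
Convexity and $\dot y=\phi(x)-y$ give
$$\frac d{dt}\mathbb E|y|^{p'}\le\mathbb E|x|^{p'}-\mathbb E|y|^{p'}\le-\kappa\,\mathbb E|y|^{p'}+AS^{p'/2}.$$
Integrating, with $S\asymp\varepsilon+1/(1+t)$, proves (i). ∎

*Proof of Lemma 8(ii).* Constants may now depend on $\Lambda$. Fix $t_{\max}$ with $\varepsilon t_{\max}\le\Lambda$, and let $A_*$ be the maximum of $(t-s)^2Q(t,s)$ on $[0,t_{\max}]^2$. Let $d=t-s>0$, and fix a small $\theta>0$.

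If $d\le2/\theta$, then $d^2Q\le4B^2/\theta^2$. If $d>2/\theta$ and $t\ge\theta d^2$, then $s\ge t/2$, and Theorem 1 gives $d^2Q\lesssim d^2/t\le1/\theta$.

There remains the case $d\le t<\theta d^2$. By Eqs. (7) and (9),
$$Q(t,s)\le\alpha^2e^{-t-s}+r^2\,\mathbb E\,Q(t-\xi,s-\xi'),$$
where $\xi,\xi'$ are independent unit exponentials. Both $Q$ and the source term are set to zero outside the positive quadrant.

Iterate this inequality along the corresponding random walk. Stop when the difference of the two coordinates has changed by at least $d/2$, or after $n=\lceil3t\rceil$ steps. Note that $r^{2n}\lesssim1$ and $n\lesssim\theta d^2$. There are four contributions.

1. Each source term collected before stopping is at most $\alpha^2e^{-d/2}$.
2. The walk is still in the quadrant after $n$ steps with probability at most $e^{-\kappa t}\le e^{-\kappa d}$.
3. Some jump exceeds $d/4$ with probability at most $2ne^{-d/4}$.
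4. Otherwise, a nonzero terminal value requires stopping by the first rule. By Kolmogorov's maximal inequality, this has probability at most $8n/d^2\lesssim\theta$. The coordinates then still differ by at least $d/4$, so $Q\le16A_*/d^2$.

Combining all cases gives $A_*\le A_\theta+A\theta A_*$, where $A$ does not depend on $\theta$ and neither constant depends on $t_{\max}$. Choosing $\theta$ small proves (ii). ∎
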